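# The Worst-Case High-SNR Loss of Pre-Filtered Parallel Viterbi Equalization over Sparse and General ISI Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how far the pre-filtered Parallel Viterbi Algorithm (PVA) of Niazadeh, Hamidi Ghalehjegh, Babaie-Zadeh and Jutten can be improved. This receiver filters an Inter Symbol Interference (ISI) channel into one with equally spaced taps and then runs independent $2^L$-state trellises, without decision feedback. We optimize the pre-filter, the spacing and the target without restriction. For binary signaling over a known real channel of memory $M$ in white Gaussian noise, we measure the high-SNR loss relative to maximum likelihood detection.

We first show that two-state trellises have a finite loss on every such channel, whatever its spectral nulls. With $k$ non-zero taps the loss is $O(kM)$ dB, and with at most three it is bounded by an absolute constant. Next, we construct minimum-phase channels on which every pre-filtered PVA loses $\Omega(M^2/L)$ dB, provided that $L$ is at most a small constant times $M$. Hence, for each fixed $L\ge1$, the optimal worst-case loss is $\Theta(M^2)$ dB. Finally, four taps already force an unbounded loss. It is superpolynomial in $M$, as a power ratio, when $L$ is fixed. It remains unbounded even when each trellis has a quarter of the states of the full Viterbi algorithm.

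*Keywords:* Sparse Channels, Channel Shortening, Parallel Viterbi Algorithm, Error Exponent, Diophantine Approximation

## 1. Introduction

Multipath radio links and underwater acoustic links often have a long impulse response with few significant taps. The Maximum Likelihood Sequence Equalizer (MLSE) for binary symbols uses a trellis with $2^M$ states, where $M$ is the channel memory [2]. If the taps lie at $0,K,\dots,LK$, the channel is called *zero-pad*, and the PVA replaces this trellis by $K$ independent trellises with $2^L$ states each [3]. Other sparse channels do not decompose in this way [4]. Niazadeh et al. [1] therefore proposed filtering a general sparse minimum-phase channel into a zero-pad one. They observed little loss in simulations on two channels, but gave no bound on it.

Pre-filtering to a simpler target has a long history. The filter and the target have been designed under mean square error and distance criteria [5, 6, 7], by a posteriori equivalence [8], and for information rate [9]. Integer targets appear in partial-response detection [10] and in integer-forcing equalization [11]. Lupas and Verdú [12] optimized the high-SNR efficiency of purely linear detectors. For sparse channels, Mietzner et al. [4] reported that shortening performed worse in simulations than reduced-state detection with decision feedback. These works design or evaluate receivers for a given channel. We know of no earlier determination of the worst-case loss of the best pre-filter and target.

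In this work, we determine the order of that loss in decibels for every fixed trellis size. We also find the exact sparsity at which it becomes unbounded. The decisive parameter is the spacing $K$, which classical shortening fixes at one and which [1] ties to the channel memory. A suitable spacing, possibly much larger than $M$, brings all spectral nulls close to the nulls of one two-tap target. However, a large spacing amplifies the noise, and some channels make it unavoidable.

The rest of the paper has three parts. Sect. 2 defines the receivers and their loss. Sect. 3 constructs a two-state receiver for every channel. Sect. 4 gives a lower bound on the Bit Error Rate (BER) of all pre-filtered PVAs and applies it to explicit channels. The proofs are collected in the Appendix.

## 2. Channel and Receiver Model

The received sequence is

$$d=f*u+v. \tag{1}$$

Here the $u_n$, $n\in\mathbb Z$, are independent equiprobable $\pm1$ symbols, and $v$ is independent white Gaussian noise of variance $\sigma^2$. The channel $f=(f_0,\dots,f_M)$ is real and known, with $M\ge1$ and $f_0f_M\neq0$. It has $k$ non-zero taps.

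We write $F(D)=\sum f_jD^j$, where $D$ is the unit delay, and likewise for other filters. The channel is *minimum-phase* if $F$ has no zero in $|D|<1$, and *strictly* so if it has none in $|D|\le1$. A *null* is a real $\theta$ with $F(e^{i\theta})=0$. The Gaussian tail function is $Q$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

### 2.1. Review of the Pre-Filtered PVA

The receiver of [1] chooses a zero-pad target $T$, applies the filter $T/F$, and minimizes the Euclidean distance to the noiseless output of $T$. We consider a larger class, written with the metric of Ungerboeck [13] as in [9].

**Definition.** A *pre-filtered PVA of order* $L\ge1$ consists of a spacing $K\ge1$, a non-zero real filter $w\in\ell^1(\mathbb Z)$, and a real even sequence $g$ supported on $\{0,\pm K,\dots,\pm LK\}$. It computes $y=w*d$ and outputs a sequence $\hat u$ that maximizes

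$$J(x)=2\sum_n x_ny_n-\sum_{n,m}g_{n-m}x_nx_m \tag{2}$$

over $x_1,\dots,x_N\in\{\pm1\}$. The symbols outside this block are known and terminate the trellises. Terms of (2) that do not involve the block are omitted.

The maximization splits over the residues modulo $K$ into searches with $2^L$ states. Expanding the square shows that (2) covers the Euclidean metric with any zero-pad target and any stable pre-filter. The pre-filter may be non-causal and may leave residual ISI.

### 2.2. The Loss of the Best Receiver

The BER of a receiver is the upper limit, as $N\to\infty$, of its expected fraction of wrong symbols. Let $P_L(f,\sigma)$ be the infimum of the BER over all receivers of order $L$. Thus $K$, $w$ and $g$ may all depend on the noise level. Put

$$E_L(f)=\limsup_{\sigma\to0}\,\bigl(-2\sigma^2\ln P_L(f,\sigma)\bigr).$$

The corresponding exponent of the MLSE is $d_{\min}^2$ [2, 14]. Here $d_{\min}$ is the infimum of $\|f*e\|_2$ over non-zero, finitely supported $e$ with entries in $\{0,\pm1\}$. Clearly $|f_0|\le d_{\min}\le\|f\|_2$. We define the *loss* as

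$$\Lambda_L(f)=d_{\min}^2/E_L(f). \tag{3}$$

The high-SNR gap to the MLSE is then $10\log_{10}\Lambda_L(f)$ dB. It is non-increasing in $L$.

## 3. Two-State Equalization of General ISI Channels

The filter $T/F$ is stable only if $T$ vanishes at every null of $F$. We avoid this requirement by using the target $1-D^K$, whose integer outputs tolerate a fixed amount of residual ISI.

**Lemma 3.1.** *Suppose that $w\in\ell^1$ is real and that $WF=1-D^K+R$, where the coefficients of $R$ satisfy $\sum|R_n|\le1/2$. Let*

$$B=\max_\theta\frac1K\sum_{j=0}^{K-1}\bigl|W(e^{i(\theta+2\pi j/K)})\bigr|^2 .$$

*Then $E_1(f)\ge1/(2B)$.*

We choose $K$ by Dirichlet's approximation theorem, so that every null of $F$ is close to a null of $1-D^K$. The permitted residual ISI is then spent on widening the latter nulls into intervals. This gives the following result.

**Theorem 3.2.** *Every channel with memory $M$ and $k$ non-zero taps satisfies*

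$$\ln\Lambda_1(f)\le CkM .$$

*If $k\le3$, then $\Lambda_1(f)\le C$, for all tap values and all delays.*

**Remark 1.** No minimum-phase assumption is needed, and the receiver does not depend on $\sigma$. However, the constants are large, and the spacing may be exponential in $M$. The theorem describes what the architecture can attain. It is not offered as a practical design.

## 4. Lower Bounds for All Pre-Filters and Targets

### 4.1. A Lower Bound on the BER

A *test sequence* is a finitely supported real sequence $s$ with $s_0=1$ and $|s_n|\le1$ for all $n$. The following bound does not involve the pre-filter.

**Lemma 4.1.** *If a receiver of order $L$ and a test sequence $s$ satisfy*

$$\sum_{n\ne0}g_ns_n\ge0, \tag{4}$$

*then, at every noise level,*

$$\mathrm{BER}\ \ge\ \frac{2^{-|\operatorname{supp}s|-1}}{2L+1}\,Q\!\left(\frac{\|f*s\|_2}{\sigma}\right). \tag{5}$$

We call a spacing $K$ *blocked*, for given $f$ and $L$, if for all real $\gamma_1,\dots,\gamma_L$ there is a null $\theta$ with

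$$\sum_{j=1}^L\gamma_j\cos(jK\theta)\ge0 .$$

For a blocked spacing, a tapered sinusoid at a null satisfies (4). For a large spacing, a wide pulse satisfies (4), because it fits between the taps of $g$. The next lemma combines these two cases.

**Lemma 4.2.** *Suppose that all spacings $K<K_0$ are blocked. Let $b$ be a test sequence that vanishes for $|n|\ge K_0$. Then there is a finite set of test sequences, each with $\|f*s\|_2\le\|f*b\|_2$, such that every receiver of order $L$ satisfies (4) for one of them. Consequently,*

$$E_L(f)\le\|f*b\|_2^2 .$$

**Lemma 4.3.** *The spacing $K$ is blocked in each of the following cases.*

*(i) $F$ is divisible by $1-D^p$, where $p>L$ is a prime that does not divide $K$.*

*(ii) As $\theta$ runs over the nulls, the points $K\theta \bmod 2\pi$ meet every open arc of length $1/L$.*

### 4.2. General Channels

Our worst channel has simple nulls in geometric progression, which force an exponentially large spacing. It also has a null of high order, which makes that spacing expensive.

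**Theorem 4.4.** *There is $c>0$ such that, whenever $1\le L\le cM$, some minimum-phase channel of memory at most $M$ has*

$$\ln\Lambda_L(f)\ge\frac{M^2}{100L}.$$

Since $k\le M+1$, Theorem 3.2 matches this bound for fixed $L$.

**Corollary 4.5.** *For each fixed $L\ge1$, the supremum of the loss over channels of memory at most $M$ is $\Theta(M^2)$ dB as $M\to\infty$. Two-state trellises attain this order.*

### 4.3. Sparse Channels

On the following channels, increasing the trellis size from $2$ to $2^{p-1}$ states changes the loss by at most a factor that depends only on the number of taps.

**Theorem 4.6.** *Let $\mu\ge1$, let $p>\mu$ be prime, and let $F=(1-D)^\mu(1-D^p)$. This minimum-phase channel has $k=2\mu+2$ taps and memory $p+\mu$. For all $1\le L<p$,*

$$c_k\,p^{k-3}\le\Lambda_L(f)\le C_k\,p^{k-3},$$

*where the constants depend only on $k$. For $k=4$, we have $\Lambda_L(f)\ge2p/3$.*

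Together with Theorem 3.2, this shows that, for each fixed $L$, **the loss is bounded over all channels with at most $k$ taps if and only if $k\le3$.**

**Remark 2.** The channel $1-D-D^{61}+D^{62}$ is about as long as those simulated in [1]. On this channel, every pre-filtered PVA with at most $2^{60}$ states per trellis loses more than 16 dB at high SNR. The full Viterbi algorithm has $2^{62}$ states.

When the trellis size is fixed, four taps can force a larger loss.

**Theorem 4.7.** *For each $L\ge1$ there is $\alpha\in(0,1)$ such that, for all sufficiently large $M$, the channel $F=1+\alpha D+\alpha D^{M-1}+D^M$ is minimum-phase and satisfies*

$$\Lambda_L(f)\ge M^{(\ln\ln M)/2}.$$

**Remark 3.** Exact nulls are not essential. For $r<1$, the channel $F(rD)$ has the same tap positions and is strictly minimum-phase, as the filter of [1] requires. The set in Lemma 4.2 is finite, and condition (4) does not involve $f$. Hence, by (5), this channel has exponent at most $2\|f*b\|_2^2$ when $r$ is close enough to one. Its minimum distance is at least $|f_0|=1$. So the lower bounds on $\Lambda_L$ in Theorems 4.4, 4.6 and 4.7 hold, up to a constant factor, for strictly minimum-phase channels.

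**Remark 4.** The absence of decision feedback is essential. The zero-forcing decision feedback equalizer has exponent $f_0^2$, since error propagation multiplies its error rate by at most $2^M$ [15]. A minimum-phase channel has $\|f\|_2\le2^M|f_0|$, so this equalizer loses $O(M)$ dB. On the four-tap channels above, it loses at most a factor of 4. In the worst case, therefore, it outperforms every pre-filtered PVA of fixed order by an unbounded margin.

## 5. Conclusion

We have studied the best high-SNR performance obtainable by filtering a binary-input ISI channel into zero-pad form. For a fixed trellis size, the worst-case loss is bounded for three taps, unbounded for four, and $\Theta(M^2)$ dB for general channels of memory $M$. These are worst-case statements, and they do not conflict with the simulations in [1]. They show that no redesign of the pre-filter or the target can turn those observations into a guarantee for all sparse channels.

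Two gaps remain. For fixed $k\ge4$ and fixed $L$, we have only placed the worst-case loss factor between $M^{(\ln\ln M)/2}$ and $e^{O(M)}$. For general channels and growing $L\le cM$, we have only placed the loss between $\Omega(M^2/L)$ and $O(M^2)$ dB.

## Appendix

### Proof of Lemma 3.1

We adapt the usual error-event analysis of the $1-D$ channel [10]. Let $t$ be the impulse response of $1-D^K$, and let the receiver minimize the Euclidean distance between $w*d$ and $t*x$. This is a receiver of order one. Write

$$w*d=t*u+\xi,\qquad \xi=R*u+w*v .$$

Suppose that $\hat u_n\ne u_n$. Let $I$ be the maximal progression of difference $K$ that contains $n$ and consists of wrong decisions. Let $e$ equal $u$ on $I$ and zero elsewhere, and put $\bar e=t*e$.

By maximality, the response of $t$ to the remaining errors has support disjoint from that of $\bar e$. Correcting the decisions on $I$ cannot decrease the distance, so $-\langle\xi,\bar e\rangle\ge\|\bar e\|_2^2$. Since $\bar e$ has integer entries,

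$$|\langle R*u,\bar e\rangle|\le\tfrac12\|\bar e\|_1\le\tfrac12\|\bar e\|_2^2 .$$

It follows that

$$-\langle w*v,\bar e\rangle\ge\tfrac12\|\bar e\|_2^2 . \tag{6}$$

Now fix a progression $I$ and condition on $u$. The left side of (6) is a centered Gaussian variable. The modulus of the Fourier transform of $\bar e$ has period $2\pi/K$, so the variance is at most $\sigma^2B\|\bar e\|_2^2$. Thus (6) has probability at most $\exp(-\beta\|\bar e\|_2^2)$, where $\beta=1/(8\sigma^2B)$.

If $|I|=\ell$, then $\|\bar e\|_2^2=2+4X$, where $X\sim\mathrm{Bin}(\ell-1,1/2)$ counts the sign changes of $u$ along $I$. There are $\ell$ progressions of this length through $n$. Hence

$$\mathbb P(\hat u_n\neq u_n)\le e^{-2\beta}\sum_{\ell\ge1}\ell\left(\frac{1+e^{-4\beta}}2\right)^{\ell-1}=\frac{4e^{-2\beta}}{(1-e^{-4\beta})^2}.$$

Letting $\sigma\to0$ gives $E_1(f)\ge1/(2B)$. ∎

### Proof of Theorem 3.2

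*Step 1: widening the nulls of the target.* We use the classical argument for spectral synthesis at a point [16]. Fix a smooth even function $\Phi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $(-3,3)$. For $0<\varepsilon\le1$, let $\varphi$ be the $2\pi$-periodic function equal to $\Phi(t/\varepsilon)$ on $[-\pi,\pi]$.

Its Fourier coefficients are $\varphi_n=\varepsilon\hat\Phi(\varepsilon n)$, where $\hat\Phi(x)=\frac1{2\pi}\int\Phi(t)e^{-ixt}dt$. Therefore

$$\sum_n|\varphi_n-\varphi_{n-1}|\le\varepsilon\int|\hat\Phi'| .$$

Fix an absolute $\varepsilon$ for which the right side is at most $1/2$. Define

$$A_K(\theta)=(1-e^{iK\theta})\bigl(1-\varphi(K\theta)\bigr). \tag{7}$$

Then $A_K$ has the form $1-D^K+R$ required in Lemma 3.1. Moreover $|A_K|\le2$, and $A_K(\theta)=0$ whenever $\operatorname{dist}(K\theta,2\pi\mathbb Z)\le2\varepsilon$.

*Step 2: choosing the spacing.* We claim that some $K\le C^M$ satisfies

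$$|F(e^{i\theta})|\ge2^{-M}(CK)^{-(k-1)}\|f\|_1\quad\text{whenever }A_K(\theta)\ne0 . \tag{8}$$

Let $\zeta_1,\dots,\zeta_M$ be the zeros of $F$, with arguments $\theta_1,\dots,\theta_M$. Dirichlet's simultaneous approximation theorem gives $1\le K\le\lceil2\pi/\varepsilon\rceil^M$ such that $\operatorname{dist}(K\theta_j,2\pi\mathbb Z)\le\varepsilon$ for every $j$.

If $A_K(\theta)\neq0$, the angular distance between $\theta$ and each $\theta_j$ exceeds $\varepsilon/K$. Hence

$$|e^{i\theta}-\zeta_j|\ge\sin(\varepsilon/K)\ge\varepsilon/(2K).$$

For $|\theta'-\theta|\le\varepsilon/(2K)$, it follows that $|e^{i\theta'}-\zeta_j|\le2|e^{i\theta}-\zeta_j|$. Multiplying over $j$ gives $|F(e^{i\theta'})|\le2^M|F(e^{i\theta})|$.

Turán's lemma (see [17]) states that a polynomial with $k$ non-zero coefficients satisfies, on every arc $I$,

$$\|f\|_1\le(C/|I|)^{k-1}\max_{\theta'\in I}|F(e^{i\theta'})| .$$

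Applying it to the arc $|\theta'-\theta|\le\varepsilon/(2K)$ proves (8).

*Step 3: the pre-filter.* Put $W=A_K/F$, with $W=0$ wherever $A_K=0$. By (8), $A_K$ vanishes near every null, so $W$ is smooth on the circle. It is also conjugate-symmetric. Its coefficients are therefore real and summable. Lemma 3.1 and (8) give

$$\Lambda_1(f)\le2\|f\|_2^2\max|W|^2\le8\cdot4^M(CK)^{2(k-1)}\le e^{C'kM}.$$

*Step 4: at most three taps.* Scale $f$ so that its largest tap in modulus equals one. On the unit circle, $|F|=|1+\alpha D^a+\beta D^b|$, where $a\ne0$ and $b$ are integers, $\alpha\neq0$, and $|\beta|\le|\alpha|\le1$. Then

$$|F(e^{i\theta})|\ge\Bigl||1+\alpha e^{ia\theta}|-|\beta|\Bigr|\ge\frac13\Bigl||1+\alpha e^{ia\theta}|^2-\beta^2\Bigr|=\frac13\bigl|H(e^{i|a|\theta})\bigr|,$$

where $H(D)=\alpha+(1+\alpha^2-\beta^2)D+\alpha D^2$.

The polynomial $H$ has memory two and a coefficient of size at least one. By Step 2, there is $K'$ such that $|H|\ge c$ wherever $A_{K'}\ne0$. Take $K=|a|K'$. Since $A_K(\theta)=A_{K'}(|a|\theta)$, we have $|F|\ge c/3$ wherever $A_K\ne0$. Step 3, with $\|f\|_2^2\le3$, now gives $\Lambda_1(f)\le C$. ∎

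### Proof of Lemma 4.1

Changing one symbol of $\hat u$ cannot increase (2). So, for $1\le n\le N$,

$$\hat u_n\Bigl(y_n-\sum_{m\ne0}g_m\hat u_{n+m}\Bigr)\ge0 .$$

Let $\mathcal B_n$ be the event that $u_n=1$ and $y_n-\sum_{m\ne0}g_mu_{n+m}<0$. This event forces an error at one of the positions $n+jK$, $|j|\le L$. Each error accounts for at most $2L+1$ values of $n$. By stationarity,

$$\mathrm{BER}\ge\mathbb P(\mathcal B_0)/(2L+1).$$

Define a summable sequence $a$ by

$$\sum_ma_mx_m=(w*f*x)_0-\sum_{m\ne0}g_mx_m .$$

By (4) and the Cauchy–Schwarz inequality, $\sum a_ms_m\le\|w\|_2\|f*s\|_2$. A linear function on a cube attains its minimum at a vertex. Hence there is a sign pattern $x$ on $\operatorname{supp}s$, with $x_0=1$, such that

$$\sum_{m\in\operatorname{supp}s}a_mx_m\le\|w\|_2\|f*s\|_2 .$$

The following three events are independent, and together they imply $\mathcal B_0$:

- $u=x$ on $\operatorname{supp}s$. This has probability $2^{-|\operatorname{supp}s|}$.
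- $\sum_{m\notin\operatorname{supp}s}a_mu_m\le0$. By symmetry, this has probability at least $1/2$.
- $(w*v)_0<-\|w\|_2\|f*s\|_2$. This has probability $Q(\|f*s\|_2/\sigma)$.

Multiplying these probabilities proves (5). ∎

### Proof of Lemma 4.2

Let $\theta$ be a null and let $s_n=\tau_n\cos n\theta$. Suppose that $|\tau_{n+1}-\tau_n|\le\delta$ for all $n$, and that $\tau_n=0$ for $|n|\ge T$. Since $F(e^{-i\theta})=0$,

$$(f*s)_n=\operatorname{Re}\sum_jf_j(\tau_{n-j}-\tau_n)e^{i(n-j)\theta}.$$

Therefore

$$\|f*s\|_2^2\le(2T+M)(\delta M\|f\|_1)^2 . \tag{9}$$

Take $\tau$ equal to one for $|n|\le T/2$ and decreasing linearly to zero at $|n|=T$. Then $\delta=2/T$, and the right side of (9) tends to zero as $T\to\infty$. Since $f*b\ne0$, we may fix $T\ge2LK_0$ for which it is at most $\|f*b\|_2^2$. Our finite set consists of $b$ and one such $s$ for each null modulo $2\pi$.

If $K\ge K_0$, then $b$ satisfies (4) with equality. If $K<K_0$, the sum in (4) for the null $\theta$ equals $2\sum_{j=1}^Lg_{jK}\cos(jK\theta)$. It is non-negative for some null, because $K$ is blocked.

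Thus (5) gives $P_L(f,\sigma)\ge c'Q(\|f*b\|_2/\sigma)$, with $c'>0$ independent of $\sigma$. The bound on $E_L$ follows. ∎

### Proof of Lemma 4.3

Put $\gamma(t)=\sum_{j=1}^L\gamma_j\cos jt$.

In case (i), $p$ divides none of $K,2K,\dots,LK$. So $\gamma(K\theta)$ has average zero over the nulls $\theta=2\pi m/p$, $0\le m<p$, and one of these values is non-negative.

In case (ii), the points $K\theta$ cut the circle into arcs of length at most some $\delta<1/L$. Suppose that $\gamma$ is negative at all these points. On each arc $I$, the positive part then satisfies $\gamma_+\le\frac12\int_I|\gamma'|$. Bernstein's inequality in $L^1$ [18] gives $\int|\gamma'|\le L\int|\gamma|$ for a trigonometric polynomial of degree at most $L$. As $\gamma$ has mean zero,

$$\int|\gamma|=2\int\gamma_+\le\delta\int|\gamma'|\le\delta L\int|\gamma| .$$

This is impossible, because $\gamma\not\equiv0$ and $\delta L<1$. ∎

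### Proof of Theorem 4.4

*Step 1: the cost of a large spacing.* Suppose that $F=(1-D)^\mu F_1$ and that all $K<K_0$ are blocked, where $K_0\ge\mu\ge1$. Let

$$b(t)=\cos^{2\mu}\!\bigl(\pi t/(2K_0)\bigr)\quad\text{for }|t|\le K_0,$$

and let $b(t)=0$ elsewhere. This function has $\mu$ continuous derivatives. On its support, it is a convex combination of complex exponentials with frequencies of modulus at most $\pi\mu/K_0$. So its $\mu$-th derivative, and hence its $\mu$-th difference, is bounded by $(\pi\mu/K_0)^\mu$.

This difference is non-zero at no more than $3K_0$ integers. Applying Lemma 4.2 to the samples of $b$ gives

$$E_L(f)\le3\pi\mu\left(\frac{\pi\mu}{K_0}\right)^{2\mu-1}\max_{|D|=1}|F_1(D)|^2 . \tag{10}$$

*Step 2: the channel.* Put $\mu=\lfloor M/6\rfloor$ and $q=1+1/(4L)$. If $c$ is small enough, then $8L\le\mu$. By Bertrand's postulate, there is a prime $\mu<p\le2\mu$. Define

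$$\Omega=\{\pi q^{-j}:0\le j\le\mu\}\cup\Bigl\{\frac{j\pi q^{-\mu}}{4L}:1\le j<4L\Bigr\},$$

$$F(D)=(1-D)^\mu(1-D^p)\prod_{\omega\in\Omega}\bigl(1-2D\cos(\omega/p)+D^2\bigr).$$

All zeros lie on the unit circle, and $f_0=1$. The memory is $3\mu+p+8L\le M$.

*Step 3: blocking.* Let $K_0=\lceil pq^\mu\rceil$ and $K<K_0$. If $p\nmid K$, then Lemma 4.3(i) applies.

Otherwise $K=pK'$, with $1\le K'<q^\mu$. The dilated nulls include $0$ and $\pm K'\omega$ for $\omega\in\Omega$. List the non-negative ones in increasing order. The list starts at $0$ and ends at $K'\pi\ge\pi$.

In the arithmetic part of the list, each step equals $K'\pi q^{-\mu}/(4L)\le\pi/(4L)$. In the geometric part, a step from $t<\pi$ equals $(q-1)t\le\pi/(4L)$. Since $\pi/(4L)<1/L$, Lemma 4.3(ii) applies. So every $K<K_0$ is blocked.

*Step 4: the estimate.* We have $K_0\ge\mu q^\mu$, $\max|F_1|\le2^M$, $d_{\min}\ge1$ and $\ln q\ge1/(5L)$. By (10),

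$$\ln\Lambda_L(f)\ge\frac{\mu(2\mu-1)}{5L}-CM\ge\frac{M^2}{90L}-C'M .$$

This is at least $M^2/(100L)$ when $L\le cM$ and $c$ is small enough. ∎

### Proof of Theorem 4.6

By Lemma 4.3(i), all $K<p$ are blocked. The lower bound follows from $d_{\min}\ge1$ and from (10), with $K_0=p$ and $F_1=1-D^p$.

For the upper bound, take $K=p$ in (7) and

$$W(e^{i\theta})=\frac{1-\varphi(p\theta)}{(1-e^{i\theta})^\mu}.$$

This function is smooth and conjugate-symmetric, it vanishes for $|\theta|\le2\varepsilon/p$, and $WF=A_p$. For $|\theta|\le\pi$,

$$|W(e^{i\theta})|\le\bigl(C/\max(|\theta|,1/p)\bigr)^\mu .$$

The sum of $|W|^2$ over any $p$ equally spaced points is therefore at most $C_kp^{2\mu}$. So $B\le C_kp^{2\mu-1}=C_kp^{k-3}$. Since $\|f\|_2$ depends only on $k$, Lemma 3.1 gives the upper bound.

For $\mu=1$, use $b_n=(1-|n|/p)_+$ in Lemma 4.2. The non-zero values of $f*b$ are $1/p$, $-2/p$ and $1/p$, on three consecutive intervals of $p$ integers each. Hence $E_L(f)\le6/p$.

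For any error sequence $e$, the output $f*e$ is a non-zero integer sequence whose transform has a double zero at $D=1$. Its $\ell^1$ norm is even, because its entries sum to zero. The norm cannot be two, because $D^a-D^b$ has only a simple zero at $1$. Thus $\|f*e\|_2^2\ge\|f*e\|_1\ge4$, and $\Lambda_L(f)\ge2p/3$. ∎

### Proof of Theorem 4.7

Choose $\alpha\in(0,1)$ with $4\arcsin\alpha\ge2\pi-1/(2L)$. Constants in this proof may depend on $\alpha$. Put

$$\psi(\theta)=2\arg(1+\alpha e^{i\theta})=2\sum_{n\ge1}\frac{(-1)^{n-1}\alpha^n}{n}\sin n\theta .$$

The range of $\psi$ is an interval of length $4\arcsin\alpha$. Since

$$F(e^{i\theta})=(1+\alpha e^{i\theta})+e^{iM\theta}(1+\alpha e^{-i\theta}),$$

the nulls are the solutions of $M\theta-\psi(\theta)\equiv\pi\pmod{2\pi}$. For $M>\max|\psi'|$, define the increasing function $\theta(x)$ by

$$M\theta(x)-\psi(\theta(x))=\pi(2x+1), \tag{11}$$

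and write $\theta_j=\theta(j)$. Then $\theta_{j+M}=\theta_j+2\pi$. This gives $M$ distinct zeros on the unit circle, so $F$ is minimum-phase.

Let $S=\lfloor\ln\ln M\rfloor$.

**Claim.** *For large $M$ and all $1\le K\le M^S$, the points $K\theta_j$ meet every open arc of length $1/L$.*

Assuming the claim, Lemma 4.3(ii) allows us to apply Lemma 4.2 with $K_0=M^S$ and $b_n=(1-|n|/K_0)_+\cos n\theta_0$. By (9), $E_L(f)\le48M^{2-S}$. Since $d_{\min}\ge1$, the theorem follows.

It remains to prove the claim. Related equidistribution results for sampled analytic curves appear in [19]. Suppose that the claim fails along a sequence $M\to\infty$, with spacings $K$ and empty arcs centered at points $t$. Put $\kappa=K/M$, and pass to a subsequence on which $\kappa\to\kappa_\infty\in[0,\infty]$.

*Case 1: $\kappa_\infty<\infty$.* By (11), $\theta_{j+1}-\theta_j=2\pi/M+O(M^{-2})$. So, for fixed $l$ and uniformly in $j$,

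$$K\theta_{j+l}=K\theta_j+2\pi l\kappa_\infty+o(1). \tag{12}$$

If $\kappa_\infty$ is irrational, a fixed finite set of values of $l$ already meets every arc of length $1/L$ for large $M$. This is a contradiction.

Otherwise, write $\kappa_\infty=a/h$ in lowest terms. Then $hK=aM+r$, with an integer $r=o(M)$. By (11),

$$hK\theta_j\equiv t_j:=a\pi+a\psi(\theta_j)+r\theta_j\pmod{2\pi}.$$

Consecutive $t_j$ differ by $o(1)$. If $r\ne0$, then $|t_M-t_0|\ge2\pi$. If $r=0$, then $a\ge1$, and the $t_j$ span an interval of length at least $4\arcsin\alpha-o(1)$.

In either case, some $hK\theta_j$ is within $1/(4L)+o(1)$ of $ht$ modulo $2\pi$. Then $K\theta_j$ is within this distance of $t+2\pi m/h$ for some integer $m$. Choose $0\le l<h$ with $la\equiv-m\pmod h$. By (12), $K\theta_{j+l}$ lies in the empty arc, which is a contradiction.

*Case 2: $\kappa\to\infty$.* We use van der Corput's derivative test [20, Theorems 5.9, 5.11 and 5.13] in the following weakened form. Let $s\ge2$. If a smooth real function $\chi$ satisfies $0<\lambda\le|\chi^{(s)}|\le2\lambda$ on an interval $I$ of length $X\ge1$, then

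$$\frac1X\Bigl|\sum_{j\in I}e^{2\pi i\chi(j)}\Bigr|\le C\Bigl(\lambda^{1/(2^s-2)}+(X^2\lambda)^{-1/(2^s-2)}\Bigr), \tag{13}$$

with $C$ independent of $s$.

Put $z=\pi(2x+1)/M$. By (11), $\theta(x)=z+\Psi_M(z)/M$, where $\Psi_M(z)$ solves $\Psi=\psi(z+\Psi/M)$. The function $\psi$ and its derivative are holomorphic and bounded in a strip around the real axis. For large $M$, the contraction principle therefore shows that $\Psi_M$ is holomorphic, $2\pi$-periodic and uniformly bounded in a fixed smaller strip. It converges uniformly to $\psi$ there.

Let $\Delta_s=\max_{\mathbb R}|\Psi_M^{(s)}|$. The first Fourier coefficient of $\psi$ has modulus $\alpha$. Together with Cauchy's estimates, this gives, for large $M$ and all $s\ge1$,

$$\alpha/2\le\Delta_s\le(Cs)^s .$$

By the bound on $\Delta_{s+1}$, there is a real interval of length $(Cs)^{-Cs}$ on which $\Delta_s/2\le|\Psi_M^{(s)}|\le\Delta_s$. Let $I$ be the corresponding interval in $x$, and let $X$ be its length.

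Fix an integer $h\ge1$ and put $\chi(x)=hK\theta(x)/(2\pi)$. For $s\ge2$,

$$\chi^{(s)}(x)=\frac{h\kappa}{2\pi}\left(\frac{2\pi}M\right)^s\Psi_M^{(s)}(z).$$

So (13) applies on $I$. Uniformly for $2\le s\le S$, we have $X=M^{1+o(1)}$ and $\lambda=\kappa M^{-s+o(1)}$. For $s=2$, more precisely, $X\asymp M$ and $\lambda\asymp\kappa M^{-2}$. We choose $s$ as follows.

- If $\kappa\le M^{3/2}$, take $s=2$. Then $\lambda\to0$ and $X^2\lambda\asymp\kappa\to\infty$, so the right side of (13) tends to zero.
- If $\kappa>M^{3/2}$, take the integer $s$ with $M^{-3/2}<\kappa M^{-s}\le M^{-1/2}$. Since $\kappa\le M^{S-1}$, we have $3\le s\le S$. Both terms in (13) are then at most $\exp\bigl(-(\frac12-o(1))2^{-S}\ln M\bigr)$. This tends to zero, because $2^S\le(\ln M)^{\ln2}$.

Neither $s$ nor $I$ depends on $h$. By Weyl's criterion, the points $K\theta_j$, $j\in I$, become uniformly distributed on the circle. This contradicts the existence of an empty arc of fixed length, and proves the claim. ∎
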